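# Nonparametric Estimation under General Non-monotone MAR Missingness: Optimal Dependence on Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are missing at random (MAR) with arbitrary patterns, the ignoring sieve MLE is known to converge at the complete-data rate multiplied by $c_0^{-1/2}$, where $c_0$ is a lower bound on the probability of a complete record. We construct an ignoring estimator with a finite-sample bound whose main term is instead the complete-data rate at sample size $nc_0$. If the log-densities of the model have sup-norm entropy $\varepsilon^{-\alpha}$, $\alpha\neq2$, its Hellinger risk is at most a constant times
$$\min\{1,\ (nc_0)^{-1/(2+\alpha)}+n^{-1/\alpha}c_0^{-1/2}\}.$$
We prove that this is the exact minimax rate in the worst case over such models, and that the ignoring MLE can fail to attain it. Positivity can also be dropped. For $\beta$-Hölder densities bounded away from zero on $[0,1]^d$, $\beta>d/2$, we obtain the complete-data minimax rate without logarithmic factors whenever the inverse propensity score has a finite moment of order greater than $2\beta/(2\beta+d)$. This threshold is sharp.

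## 1 Introduction

Under the MAR condition of Rubin (1976), likelihood ratios can be computed without knowing why values are missing. This matters most for non-monotone patterns, where the mechanism is hard to model. General nonparametric guarantees in this setting are recent. Chérief-Abdellatif and Näf (2026) obtained posterior contraction rates. Zou, Hu, Kremling and Näf (2026), henceforth ZHKN, proved that the ignoring sieve MLE satisfies
$$H(p_0,\hat p_n)=O_P\big(c_0^{-1/2}(\delta_n\vee n^{-1/2})\big).\tag{1}$$
Here $\delta_n$ is the complete-data rate of the sieve, and every unit is assumed to be fully observed with probability at least $c_0$. These are the best general rates that we know of.

In (1), the whole effect of missingness lies in the factor $c_0^{-1/2}$. This factor can be large, since $c_0$ typically decays exponentially in the number of variables. It is infinite if the propensity score approaches zero anywhere. Yet the sample contains at least $nc_0$ complete records on average, which suggests the rate $\delta_{nc_0}$. In nonparametric problems this is much smaller than $\delta_n/\sqrt{c_0}$. The difficulty is that the complete records are selected by an unknown and possibly very rough function.

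We determine when the rate $\delta_{nc_0}$ can be reached, in terms of the sup-norm entropy $\varepsilon^{-\alpha}$ of the log-densities. For $\alpha<2$ it can always be reached. For $\alpha>2$ a second term appears, and a non-monotone example shows that no estimator avoids it. Our estimator compares small sets of densities at many resolutions at once. Like the ignoring MLE, it only evaluates marginal densities at the observed coordinates. It requires no knowledge of $c_0$ and no regularity of the mechanism.

Section 2 fixes notation, and Section 3 gives examples and lists the contributions. Section 4 contains the rate theorem, its application to Hölder densities, and the lower bounds. Section 5 treats departures from MAR, Section 6 discusses related work, and Section 7 concludes. The algorithm and all proofs are in the appendices.

## 2 Background and Notation

Let $X$ have Lebesgue density $p_0$ on a Borel set $\mathcal X\subset\mathbb R^d$. Let $M\in\{0,1\}^d$ mark its missing coordinates, so that $M=\mathbf 0$ is a complete record. We observe $n$ independent copies $O_1,\dots,O_n$ of $O=(M,X^{(M)})$, where $x^{(m)}=(x_j:m_j=0)$. The law of $O$ is denoted by $\mathbb Q$.

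### 2.1 Missingness at Random and Ignorability

A *MAR mechanism* is a family $\nu=(\nu_m)$ of measurable $[0,1]$-valued functions with $\sum_m\nu_m(x^{(m)})=1$ for almost every $x\in\mathcal X$. Its *propensity score* is $\nu_{\mathbf 0}$.

For a density $p$ and a record $o=(m,y)$, let $\tilde p(o)=p^{(m)}(y)$ be the marginal density of the observed block, set to zero on the null set where it is infinite. Define a measure $\mu_\nu$ on records by $\int g\,d\mu_\nu=\sum_m\int g(m,y)\nu_m(y)\,dy$. By Tonelli's theorem,
$$\int\tilde p\,d\mu_\nu=1\qquad\text{for every density }p.\tag{2}$$
The observed-data law generated by $(p,\nu)$ is $\mathbb P_{p,\nu}=\tilde p\,\mu_\nu$.

**Assumption 2.1 (MAR).** $\mathbb Q=\mathbb P_{p_0,\nu}$ for some MAR mechanism $\nu$.

**Assumption 2.2 (Positivity).** $\nu_{\mathbf 0}\ge c_0>0$ almost everywhere.

Each assumption is used only where it is stated.

### 2.2 Notation

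- $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $H_c^2$ is the same integral restricted to $\{\nu_{\mathbf 0}\ge c\}$. Under Assumption 2.2, $H_{c_0}=H$.
- $\widetilde H(p,q)=H(\mathbb P_{p,\nu},\mathbb P_{q,\nu})$ is the adapted Hellinger distance of Chérief-Abdellatif and Näf. Keeping only the complete pattern gives the first inequality below, and data processing gives the second:
$$\sqrt c\,H_c\le\widetilde H\le H.\tag{3}$$
- For sets $A,B$ of densities, $\widetilde H(A,B)$ is the infimum of $\widetilde H(a,b)$ over $a$ and $b$ in the convex hulls of $A$ and $B$.
- $d_\infty(p,q)=\sup_x|\log(p(x)/q(x))|\in[0,\infty]$, with $\log(0/0)=0$. Diameters always refer to $d_\infty$. A set and its convex hull have the same diameter, and $H\le d_\infty$ whenever $d_\infty\le1$.
- $N(\varepsilon,A)$ is the least size of a partition of $A$ into sets of diameter at most $\varepsilon$. A *sieve* is a nonempty set of densities for which this is finite for all $\varepsilon>0$. Every finite set qualifies, even if its likelihood ratios are unbounded.
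- With $r_0=10^{-3}$, we put, for sieves $\mathcal S$ and $A$,
$$\delta(t)=\inf_{0<\varepsilon\le r_0}\Big\{\varepsilon+\sqrt{\frac{\log N(\varepsilon,\mathcal S)}t}\Big\},\qquad \mathcal R_n(A)=\inf_{0<t\le1}\Big\{t+\frac1{\sqrt n}\int_t^1\sqrt{\log N(\varepsilon,A)}\,d\varepsilon\Big\}.$$
Thus $\delta(t)$ is the usual entropy rate for $t$ complete observations. We abbreviate $\mathcal R_n=\mathcal R_n(\mathcal S)$ and note that $\mathcal R_n\le\delta(n)$.
- Constants implied by $\lesssim$ and $\asymp$ never depend on $n$, on $c_0$, or on the mechanism.

## 3 Motivating Example and Contributions

### 3.1 Motivating Example: Few Complete Records

Let $p_0$ be a positive, twice continuously differentiable density on $[0,1]^2$. Consider two mechanisms.

| | $\nu_{(0,0)}$ | $\nu_{(0,1)}$ | $\nu_{(1,0)}$ |
|---|---|---|---|
| (Rare) | $c_0(g_1(x_1)+g_2(x_2))$ | $\frac12-c_0g_1(x_1)$ | $\frac12-c_0g_2(x_2)$ |
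| (Vanishing) | $(x_1+x_2)/3$ | $(2-x_1)/3$ | $(1-x_2)/3$ |

In (Rare), $c_0\le1/2$ and $g_1,g_2$ are unknown measurable functions with values in $[1/2,1]$, so complete-case analysis is biased in general. The bound (1) is $n^{-1/3}c_0^{-1/2}$, which is uninformative once $c_0\le n^{-2/3}$. Theorem 4.5 gives $(nc_0)^{-1/3}$.

(Vanishing) is the MAR example of ZHKN on the uniform scale, without the truncation that they use to enforce positivity. Here (1) does not apply. Since $1/\nu_{\mathbf 0}$ is integrable, Theorem 4.5 gives the complete-data rate $n^{-1/3}$.

### 3.2 Contributions

1. We prove a general finite-sample bound that replaces $\delta(n)/\sqrt{c_0}$ by $\delta(nc_0)+\mathcal R_n/\sqrt{c_0}$. It needs no likelihood-ratio tail condition and remains informative without positivity (Theorem 4.3).
2. For Hölder densities we replace positivity by a moment condition, whose order is sharp for $\beta>d/2$ (Theorems 4.5 and 4.6).
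3. We prove matching lower bounds jointly in $n$ and $c_0$. We also show that the gain cannot come from a better general analysis of the MLE (Theorem 4.6 and Proposition 4.7).

## 4 Convergence of a Multiscale Ignoring Estimator under MAR

Call a sieve of diameter at most $r_0$ a *cell*. If $\nu$ were known, two cells could be tested against each other as in Le Cam (1973) and Birgé (1983), using the $\widetilde H$-closest pair of their convex hulls. That pair depends on $\nu$. Appendix A defines a statistic $T(A,B)$ that learns a substitute for it while reading the records one at a time. Large values are evidence for $B$ against $A$.

**Proposition 4.1 (Tests that ignore the mechanism).** *For all cells $A,B$ we have $T(B,A)=-T(A,B)$. For every law $\mathbb Q$, every MAR mechanism $\nu$ and every $s\in A$,*
$$\mathbb E\,e^{T(A,B)}\le\exp\Big\{-\frac n{240}\widetilde H^2(A,B)+4nH^2(\mathbb Q,\mathbb P_{s,\nu})+R(A)\Big\}.$$
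*The number $R(A)$ depends only on $A$ and $n$, and $R(A)\le C(1+n\mathcal R_n^2(A))$ for a universal $C$.*

Let $\mathfrak A$ be a finite family of cells with union $\mathcal S$, with weights satisfying $\sum_{A\in\mathfrak A}e^{-\Delta(A)}\le1$. Cells may overlap, and a cell listed more than once receives its smallest weight. Put $\operatorname{pen}=\Delta+R$ and let $\hat p_n$ minimize
$$\Upsilon(p)=\max\{T(A,B)-\operatorname{pen}(A)-\operatorname{pen}(B):\ A,B\in\mathfrak A,\ p\in A\}\tag{4}$$
over $p\in\mathcal S$. The criterion depends on $p$ only through the list of cells containing it. We may therefore minimize over a fixed finite set, and $\hat p_n$ is measurable.

**Proposition 4.2 (Oracle inequality).** *Fix $\mathbb Q$, $\nu$, $s\in\mathcal S$ and $\xi>0$. With probability at least $1-e^{-\xi}$, all $A,B\in\mathfrak A$ with $s\in A$ and $\hat p_n\in B$ satisfy, for a universal $C$,*
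$$\widetilde H^2(A,B)\le C\Big\{\frac{\Delta(A)+\Delta(B)+1+\xi}n+\mathcal R_n^2+H^2(\mathbb Q,\mathbb P_{s,\nu})\Big\}.$$

The bound has no term for the diameters of $A$ and $B$. These will be added only after passing from $\widetilde H$ to $H$, so they escape the factor $c_0^{-1/2}$.

### 4.1 General Rate Results under MAR

**Theorem 4.3 (Rate of convergence of the multiscale estimator).** *For every sieve $\mathcal S$ and every $n$ there is an estimator of the form (4), depending only on $\mathcal S$ and $n$, with the following property. For any law $\mathbb Q$, density $p_0$ and MAR mechanism $\nu$, put*
$$\eta=\inf_{s\in\mathcal S}\widetilde H(p_0,s)+H(\mathbb Q,\mathbb P_{p_0,\nu}).$$
*For each $\xi>0$, with probability at least $1-e^{-\xi}$ and simultaneously for all $c\in(0,1]$,*
$$H_c(p_0,\hat p_n)\le C\Big\{\delta(nc)+\frac{\mathcal R_n+\eta}{\sqrt c}+\sqrt{\frac{1+\xi}{nc}}\Big\},\tag{5}$$
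*where $C$ is universal. Under Assumptions 2.1 and 2.2, the second summand of $\eta$ vanishes, and (5) with $c=c_0$ bounds $H(p_0,\hat p_n)$.*

**Corollary 4.4 (Polynomial entropy).** *Let Assumptions 2.1 and 2.2 hold, let $p_0\in\mathcal S$, and suppose that $\log N(\varepsilon,\mathcal S)\lesssim\varepsilon^{-\alpha}$ on $(0,1]$ for some $\alpha>0$. If $\alpha\ne2$, then*
$$\mathbb E\,H(p_0,\hat p_n)\lesssim\psi_\alpha(n,c_0):=\min\big\{1,\ (nc_0)^{-1/(2+\alpha)}+n^{-1/\alpha}c_0^{-1/2}\big\}.$$
*For $\alpha=2$ the same holds with the last summand multiplied by $\log(en)$.*

**Remark 1 (Comparison with the sieve MLE).**

(i) *Finite sieves give back the rate (1).* Let $\mathcal P_n$ satisfy the approximation condition (4′) of ZHKN, $\inf_{p\in\mathcal P_n}\widetilde H(p_0,p)\lesssim\delta_n$, and the global bracketing condition $J_{[\,]}(\delta_n,\mathcal P_n,H)\lesssim\sqrt n\delta_n^2$. Choosing one density from each $\delta_n$-bracket gives a sieve with $\log|\mathcal S|\lesssim n\delta_n^2$ and $\eta\lesssim\delta_n$. Then (5) yields (1), with exponential tails and without their tail condition (5′). This covers their Gaussian mixture sieve. We do not treat the localized version (6′) of the bracketing condition.

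(ii) *Sup-norm entropy gives a faster rate.* In Corollary 4.4, both summands are $o(n^{-1/(2+\alpha)}c_0^{-1/2})$ whenever $n\to\infty$ and $c_0\to0$. For $\alpha\neq2$, consistency holds if $c_0\gg n^{-\min(1,2/\alpha)}$, whereas (1) requires $c_0\gg n^{-2/(2+\alpha)}$. For fixed $c_0$ the exponent of $n$ is unchanged, as it must be.

(iii) *The effective sample size.* For $\alpha<2$ the first summand determines the rate, which is that of $nc_0$ complete observations. For $\alpha>2$ the second summand takes over at $c_0=n^{-4/\alpha^2}$.

### 4.2 Application: Hölder Densities without Positivity

Fix $\beta>0$ and $L>1$. Let $\mathcal H$ be the set of densities $p\ge1/L$ on $[0,1]^d$ such that $|D^kp|\le L$ for $|k|<\beta$, and the derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Put $\rho=2\beta/(2\beta+d)$.

**Assumption 4.1 (Moment condition).** $\int_{[0,1]^d}\nu_{\mathbf 0}^{-\gamma}\le\bar c^{\,-\gamma}$ for some $\gamma>0$ and $\bar c\in(0,1]$.

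Positivity implies this for every $\gamma$, with $\bar c=c_0$. For $\gamma=1$, the best $\bar c$ is the harmonic mean of the propensity score.

**Theorem 4.5 (Density result).** *There is an estimator of the form (4), depending only on $\mathcal H$ and $n$, with the following property. Let $p_0\in\mathcal H$, let Assumptions 2.1 and 4.1 hold, and let $n\bar c\ge2$. If $\beta>d/2$, then*
$$\mathbb E\,H^2(p_0,\hat p_n)\le C\begin{cases}(n\bar c)^{-\rho},&\gamma>\rho,\\[2pt] (n\bar c)^{-\gamma/(\gamma+1-\rho)}\log^2(n\bar c),&\gamma\le\rho,\end{cases}$$
*with $C=C(\beta,d,L,\gamma)$. If $\beta\le d/2$, the same holds after adding $C(\mathcal R_n^2/\bar c)^{\gamma/(1+\gamma)}$. Here $\mathcal R_n\lesssim n^{-\beta/d}$, with an extra factor $\log n$ when $\beta=d/2$.*

Since $\rho<1$, for $\beta>d/2$ the effective sample size is at least $n$ times the harmonic mean of the propensity score, even when its infimum is zero. For $\beta<d/2$, a finite moment of order $d/(2\beta)$ suffices for the complete-data rate $n^{-\rho}$. The estimator adapts to $\gamma$ and $\bar c$.

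### 4.3 Optimality

For a class $\mathcal P$, let $\mathfrak M(\mathcal P,n,c_0)=\inf_{\hat p}\sup\mathbb E\,H(p_0,\hat p)$, where the supremum is over $p_0\in\mathcal P$ and MAR mechanisms with $\nu_{\mathbf 0}\ge c_0$. Let $\mathscr C_{\alpha,d}$ be the collection of classes of densities on $[0,1]^d$ with $\log N(\varepsilon,\mathcal P)\le\varepsilon^{-\alpha}$ for all $\varepsilon\in(0,1]$.

**Theorem 4.6 (Minimax lower bounds).**

*(i) For each $\alpha>0$ with $\alpha\ne2$, uniformly in $n\ge1$ and $c_0\in(0,1]$,*
$$\sup_{\mathcal P\in\mathscr C_{\alpha,4}}\mathfrak M(\mathcal P,n,c_0)\asymp\psi_\alpha(n,c_0).$$

*(ii) For every $n$, $c_0\le1/288$ and $\eta>0$, there is a class $\mathcal P$ on $[0,1]^4$, lying within $d_\infty$-distance $\eta$ of a two-point sieve, with $\mathfrak M(\mathcal P,n,c_0)\gtrsim\min\{1,\eta/\sqrt{c_0}\}$.*

*(iii) Let $d\ge2$ and $n\bar c\ge2$. Over $p_0\in\mathcal H$ and mechanisms satisfying Assumption 4.1, the minimax value of $\mathbb EH^2$ is $\gtrsim(n\bar c)^{-\rho}$, already for $\nu_{\mathbf 0}\equiv\bar c$. If $\bar c\le2^{-1/\gamma}/d$, it is also $\gtrsim(n\bar c)^{-\gamma/(\gamma+1-\rho)}$.*

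Part (ii) shows that the approximation term in (5) is sharp. An improvement of (1) must therefore use more about the model than the size of one net and its approximation error.

By part (iii) and Theorem 4.5, for $\beta>d/2$ the minimax squared risk over $\mathcal H$ under positivity is of exact order $(nc_0)^{-\rho}$, for all $c_0\ge2/n$. The complete-data rate is lost when $\gamma<\rho$.

**Proposition 4.7 (The ignoring MLE is suboptimal).** *For all $\alpha>0$, $n\ge1$ and $c_0\in(0,1]$, there are a finite class $\mathcal P\in\mathscr C_{\alpha,2}$, a density $p_0\in\mathcal P$ and a mechanism with $\nu_{\mathbf 0}\equiv c_0$ such that, with probability at least $1/32$, every maximizer $\hat p$ of $\prod_i\tilde p(O_i)$ over $\mathcal P$ has*
$$H(p_0,\hat p)\gtrsim\min\{1,\ n^{-1/(2+\alpha)}c_0^{-1/2}\}.$$

For example, take $\alpha=1$ and $c_0=n^{-2/3}$. On these classes the MLE is inconsistent, while the estimator of Theorem 4.3 has risk $O(n^{-1/9})$.

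## 5 Estimation Beyond MAR

For an arbitrary mechanism, let $w_m(x^{(m)})=\mathbb P(M=m\mid X^{(m)}=x^{(m)})$ and $W=\sum_mw_m$. ZHKN call the condition $W=1$ MAR-like MNAR. Morikawa, Kano and Sugasawa (2026) study it further and trace it to earlier work of Kano. It implies Assumption 2.1 with $\nu=w$, so all our upper bounds hold under it.

**Corollary 5.1 (Robustness).** *Let the mechanism be arbitrary with $w_{\mathbf 0}\ge c_0$ almost everywhere. With probability at least $1-e^{-\xi}$, the estimator of Theorem 4.3 satisfies*
$$H(p_0,\hat p_n)\lesssim\delta(nc_0)+\frac{\mathcal R_n+\inf_{s\in\mathcal S}H(p_0,s)}{\sqrt{c_0}}+\sqrt{\frac{1+\xi}{nc_0}}+\frac{\|W-1\|_\infty}{c_0}.$$

If a MAR mechanism is contaminated by a fraction $\varepsilon$ of any other mechanism, then $\|W-1\|_\infty\le2^d\varepsilon$. The corresponding bound of ZHKN uses the weaker $L^2(P_0)$ norm of $W-1$. However, it assumes that a population maximizer $p_\star$ exists, that the sieve approximates it, and that $p_0/p_\star$ is bounded below. Corollary 5.1 needs none of these.

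## 6 Further Related Literature

The closest analogues concern regression under covariate shift. Ma, Pathak and Wainwright (2023) show that kernel ridge regression is optimal under an unknown bounded density ratio, while constrained least squares is not. Proposition 4.7 is a phenomenon of the same kind.

Amortila, Cao and Krishnamurthy (2024) prevent a sup-norm approximation error from being multiplied by the density ratio. They compare two candidates only on the region where they disagree. That device is unavailable under non-monotone MAR, because (2) is lost when the integral is restricted to such a region. Theorem 4.6(ii) shows that their conclusion in fact fails here. For regression rates under weak overlap, see Dorn (2025).

Several of our tools are borrowed:

- Estimation from pairwise tests is due to Le Cam (1973) and Birgé (1983). The minimax use of a bounded antisymmetric statistic in (4) follows Baraud, Birgé and Sart (2017).
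- The algorithm combines chained online learning (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015) with the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007). Our addition is to pass the logarithm of each update down the tree as a correction to the score, so that only (2) is needed.
- The coding of Hölder functions is that of Kolmogorov and Tikhomirov (1959).
- Hiding a bias through correlated perturbations of a law and a propensity score goes back to Robins and Ritov (1997) and Robins et al. (2009). Our lower bound adds a cycle of patterns that magnifies this bias by $c_0^{-1/2}$.

## 7 Conclusion

For models with entropy exponent below two, an unknown non-monotone MAR mechanism costs no more than a reduction of the sample size from $n$ to $nc_0$. For larger exponents there is a further cost, whose worst-case order we have determined.

Several questions remain. The estimator compares exponentially many cells and is not a practical algorithm. The gain over (1) relies on sup-norm entropy of log-densities, so for the Hölder class on $\mathbb R^d$ considered by ZHKN we only recover their rate. A logarithmic gap remains at $\alpha=2$. Finally, we do not know whether the additional term in Theorem 4.5 is needed for $\mathcal H$ itself when $\beta\le d/2$.

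## Appendix A: Algorithm

**The tree of a cell.** Fix a cell $A$. Choose $t\in(0,1]$ at which the expression defining $\mathcal R_n(A)$ is within $n^{-1/2}$ of its infimum. Put
$$r_k=2^{-k}r_0,\qquad\epsilon_k=2r_k,\qquad N_k=N(r_{k+1},A),$$
and let $K\ge0$ be the least integer with $r_K\le4t$. The root of the tree is $A$. Each node of depth $k<K$ is partitioned into at most $N_k$ nonempty children of diameter at most $r_{k+1}$. Define
$$J=1+\sum_{k<K}\epsilon_k\sqrt{\log N_k},\qquad\theta_k=\frac{\epsilon_kJ}{J+\sqrt{\log N_k}},\qquad R(A)=J^2+4nr_K^2 .$$
With sums over $k<K$, these definitions give
$$\sum\theta_k\le\sum\epsilon_k\le0.004,\qquad\sum\epsilon_k^2/\theta_k\le1.004,\qquad\sum\theta_k\log N_k\le J^2.\tag{6}$$
Moreover, $\epsilon_k=8(r_{k+1}-r_{k+2})$, and $r_{k+2}>t$ for $k<K$. Hence $J\le1+8\int_t^1\sqrt{\log N(\varepsilon,A)}\,d\varepsilon$, which gives $R(A)\lesssim1+n\mathcal R_n^2(A)$.

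Every node carries a density. For a leaf, it is a fixed member of that leaf. For any other node, it is a weighted average of the densities of its children. The weights are initially uniform.

**The statistic.** Take separate trees for $A$ and $B$. For $i=1,\dots,n$, perform the following steps, with $0/0=0$.

1. Let $a,b$ be the current root densities. Give the root of $A$ the *score*
$$\phi^{[i]}=\frac1{60}\,\frac{\tilde b-\tilde a}{\tilde b+\tilde a},$$
which is a function on records. Give the root of $B$ the score $-\phi^{[i]}$.
2. Descend each tree, using its own constants. Suppose a node of depth $k$ has density $f$ and score $\phi$. Let $z$ be $\phi/\theta_k$ clipped to $[-1/(4\epsilon_k),1/(4\epsilon_k)]$. For a child with density $f'$, put $u=(\tilde f'-\tilde f)/\tilde f$ and give it the score
$$\phi'=\phi-\theta_k\log(1+u+uz).$$
3. Read $O_i$. Multiply the weight of each child by its factor $(1+u+uz)(O_i)$, and recompute the densities.

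Return $T(A,B)=\sum_{i=1}^n\phi^{[i]}(O_i)$.

Both $f$ and $f'$ lie in the convex hull of a node of diameter at most $r_k$, and ratio bounds pass to marginals. Hence $|u|\le e^{r_k}-1\le\epsilon_k$ and $|u+uz|\le1/2$. Siblings share the same $z$, and their weighted average of $u$ is zero. Their weights therefore remain positive and sum to one. Exchanging $A$ and $B$ changes the sign of $T$.

## Appendix B: Proofs

### B.1 Proofs of the General Rate Results

**Lemma B.1 (One step down the tree).** *Let $0<\epsilon\le1/4$, $\theta>0$, $|u|\le\epsilon$ and $\phi\in\mathbb R$. Let $z$ be $\phi/\theta$ clipped at $\pm1/(4\epsilon)$, and let $\phi'=\phi-\theta\log(1+u+uz)$. Then*
$$|\phi'|\le(1+2\epsilon)|\phi|+2\theta|u|,\qquad(1+u)\phi'\le\phi-\theta u-\frac{\theta u^2}3+\frac{2\epsilon^2}\theta\phi^2 .$$

*Proof.* The first bound follows from $|\log(1+v)|\le2|v|$ for $|v|\le1/2$, together with $|z|\le|\phi|/\theta$.

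For the second, write $1+u+uz=(1+u)(1+v)$ with $v=uz/(1+u)$, so that $|v|\le1/3$. In these ranges, $(1+u)\log(1+u)\ge u+u^2/3$ and $\log(1+v)\ge v-\frac34v^2$. Thus
$$(1+u)\log(1+u+uz)\ge u+u^2/3+uz-u^2z^2,$$
and so
$$(1+u)\phi'\le\phi-\theta u-\theta u^2/3+u(\phi-\theta z)+\theta u^2z^2 .$$
Since $(y-y_0)_+\le y^2/(4y_0)$ for $y_0>0$, we have $|\phi-\theta z|=(|\phi|-\theta/(4\epsilon))_+\le\epsilon\phi^2/\theta$. Each of the last two terms is therefore at most $\epsilon^2\phi^2/\theta$. ∎

**Lemma B.2 (Change of measure).** *For probability measures $P,Q$ and a function with $|\phi|\le0.1$,*
$$Qe^\phi\le1+P(\phi+2\phi^2)+2H^2(P,Q).$$

*Proof.* Let $g=e^\phi-1$, so $|g|\le1$. Then
$$Qg-Pg=\int g(\sqrt{dQ}-\sqrt{dP})^2+2\int g\sqrt{dP}\,(\sqrt{dQ}-\sqrt{dP})\le2H^2(P,Q)+Pg^2 .$$
Also $g+g^2=e^{2\phi}-e^\phi\le\phi+2\phi^2$, because the second derivative of $e^{2y}-e^y$ is below $4$ on $[-0.1,0.1]$. ∎

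**Proof of Proposition 4.1.** Antisymmetry and the bound on $R(A)$ were shown in Appendix A. Let $A=A_0\supset\dots\supset A_K$ be the nodes containing $s$. In round $i$, denote their densities by $a_k$ and their scores by $\phi_k$, and put $u_k=(\tilde a_{k+1}-\tilde a_k)/\tilde a_k$. All these functions are determined by $O_1,\dots,O_{i-1}$. We show the round as a superscript only when needed.

*Step 1: comparison with the leaf.* The weight of $A_{k+1}$ starts at no less than $1/N_k$ and ends at no more than one. The sum $\sum_i(\phi_k^{[i]}-\phi_{k+1}^{[i]})(O_i)$ equals $\theta_k$ times the logarithm of the ratio of its final to its initial weight. It is thus at most $\theta_k\log N_k$. By (6),
$$T(A,B)\le J^2+\sum_i\phi_K^{[i]}(O_i).\tag{7}$$

*Step 2: size of the scores.* Fix a round and let $D=\sum_{k<K}\theta_ku_k^2$. Iterating the first bound of Lemma B.1 gives
$$|\phi_k|\le e^{0.008}\Big(|\phi_0|+2\sum_j\theta_j|u_j|\Big).$$
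By Cauchy–Schwarz, $(\sum_j\theta_j|u_j|)^2\le0.004D$. Hence, for all $k\le K$,
$$\phi_k^2\le2e^{0.016}(\phi_0^2+0.016D)\le V:=3\phi_0^2+D/30 .$$
Since $|\phi_0|\le1/60$ and $D\le0.004\,\epsilon_0^2$, we have $V\le0.01$.

*Step 3: drift.* Multiply the second bound of Lemma B.1 by $\tilde a_k$ and integrate against $\mu_\nu$. We have $\tilde a_k(1+u_k)=\tilde a_{k+1}$, and $\int\tilde a_ku_k\,d\mu_\nu=0$ by (2). Therefore
$$\int\tilde a_{k+1}\phi_{k+1}\,d\mu_\nu\le\int\tilde a_k\Big(\phi_k-\frac{\theta_ku_k^2}3+\frac{2\epsilon_k^2}{\theta_k}V\Big)d\mu_\nu .$$
Sum over $k$, using $0.99\,\tilde a_0\le\tilde a_k\le1.01\,\tilde a_0$ and (6). This gives
$$\int\tilde a_K\phi_K\,d\mu_\nu\le\int\tilde a_0(\phi_0-0.33D+2.1V)\,d\mu_\nu.$$
Adding $2\int\tilde a_K\phi_K^2\,d\mu_\nu\le2.02\int\tilde a_0V\,d\mu_\nu$, we obtain
$$\int\tilde a_K(\phi_K+2\phi_K^2)\,d\mu_\nu\le\int\tilde a_0(\phi_0-0.33D+5V)\,d\mu_\nu\le\int\tilde a_0(\phi_0+15\phi_0^2)\,d\mu_\nu.\tag{8}$$

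*Step 4: the root.* The root densities $a=a_0$ and $b$ lie in the convex hulls of $A$ and $B$, so
$$\Lambda:=\int\frac{(\tilde b-\tilde a)^2}{\tilde b+\tilde a}\,d\mu_\nu\ge\widetilde H^2(a,b)\ge\widetilde H^2(A,B).$$
The identity
$$\frac{\tilde a(\tilde b-\tilde a)}{\tilde b+\tilde a}=\frac{\tilde b-\tilde a}2-\frac{(\tilde b-\tilde a)^2}{2(\tilde b+\tilde a)}$$
and (2) give $\int\tilde a\phi_0\,d\mu_\nu=-\Lambda/120$. Also $15\int\tilde a\phi_0^2\,d\mu_\nu\le\Lambda/240$. Hence (8) is at most $-\widetilde H^2(A,B)/240$.

*Step 5: conclusion.* Put $h=H(\mathbb Q,\mathbb P_{s,\nu})$. Both $s$ and $a_K$ belong to $A_K$, so $H(\mathbb Q,\mathbb P_{a_K,\nu})\le h+r_K$. Lemma B.2 yields
$$\mathbb E\big[e^{\phi_K^{[i]}(O_i)}\mid O_1,\dots,O_{i-1}\big]\le\exp\{-\widetilde H^2(A,B)/240+4h^2+4r_K^2\}.$$
Iterated conditioning and (7) complete the proof. ∎

**Proof of Proposition 4.2.** Put $Z=4nH^2(\mathbb Q,\mathbb P_{s,\nu})+\xi$. For a pair with $s\in A$, Proposition 4.1 and Markov's inequality show that
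$$T(A,B)\le-\frac n{240}\widetilde H^2(A,B)+\operatorname{pen}(A)+\operatorname{pen}(B)+Z\tag{9}$$
fails with probability at most $e^{-\Delta(A)-\Delta(B)-\xi}$. So (9) holds for all such pairs with probability at least $1-e^{-\xi}$.

On this event, $\Upsilon(\hat p_n)\le\Upsilon(s)\le Z$. If $\hat p_n\in B$, it follows that
$$-T(A,B)=T(B,A)\le\operatorname{pen}(A)+\operatorname{pen}(B)+Z .$$
Adding this to (9) gives $n\widetilde H^2(A,B)\le480(\operatorname{pen}(A)+\operatorname{pen}(B)+Z)$. Finally, $\mathcal R_n(A)$ and $\mathcal R_n(B)$ are at most $\mathcal R_n$. ∎

**Proof of Theorem 4.3.** Let $k_n\ge0$ be the least integer with $r_{k_n}\le n^{-1/2}$. For each distinct value $N$ among $N(r_k,\mathcal S)$, $0\le k\le k_n$, take the largest $k\le k_n$ that gives this value and a corresponding optimal partition. Put its cells in $\mathfrak A$ with weight $1+3\log N$. Then $\sum e^{-\Delta}\le e^{-1}\sum_{N\geq1}N^{-2}<1$.

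Choose $s\in\mathcal S$ within $n^{-1/2}$ of the infimum in $\eta$. Both $\widetilde H(p_0,s)$ and $H(\mathbb Q,\mathbb P_{s,\nu})$ are then at most $\eta+n^{-1/2}$. Work on the event of Proposition 4.2.

Given $\varepsilon\le r_0$, let $k\le k_n$ be the largest index with $r_k\ge\varepsilon$. Then $r_k\le2\varepsilon+n^{-1/2}$. There are cells $A\ni s$ and $B\ni\hat p_n$ of diameter at most $r_k$ and weight at most $1+3\log N(\varepsilon,\mathcal S)$. For $a,b$ in their convex hulls, the triangle inequality and (3) give
$$H_c(p_0,\hat p_n)\le c^{-1/2}\widetilde H(p_0,s)+2r_k+c^{-1/2}\widetilde H(a,b).$$
Take the infimum over $a,b$, insert Proposition 4.2, and take the infimum over $\varepsilon$. ∎

**Proof of Corollary 4.4.** We may assume $nc_0\ge1$. The choice $\varepsilon=r_0(nc_0)^{-1/(2+\alpha)}$ gives $\delta(nc_0)\lesssim(nc_0)^{-1/(2+\alpha)}$. Taking $t=n^{-1/\max(2,\alpha)}$ bounds $\mathcal R_n$ by a constant times $n^{-1/2}$, $n^{-1/2}\log(en)$ or $n^{-1/\alpha}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Integrate the tail bound (5) and use $(nc_0)^{-1/2}\le(nc_0)^{-1/(2+\alpha)}$. ∎

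### B.2 Proof of Theorem 4.5

Put $h_j=2^{-j}$ and $t_j=1/(nh_j^{2\beta+d})$. Let $j_n$ be the largest $j$ with $t_j\le1$. We write $|E|$ for volume and $\#$ for cardinality.

*Step 1: the cells.* For a dyadic cube $I$ with side $h$ and centre $x_I$, define the *label* of $p\in\mathcal H$ on $I$ as
$$\big(\lfloor D^kp(x_I)/h^{\beta-|k|}\rfloor\big)_{|k|<\beta}.$$
If $p$ and $p'$ have the same label, Taylor's formula gives $|D^k(p-p')|\lesssim h^{\beta-|k|}$ on $I$ for all $|k|<\beta$. Given the label on $I$, the label on a child of $I$ therefore has boundedly many possible values. The same is true of the label on $[0,1]^d$.

Call a finite nonempty set $\mathcal T$ of dyadic cubes a *subtree* if it is closed under taking parents. The labels on $\mathcal T$ partition $\mathcal H$ into at most $C^{\#\mathcal T}$ sets. Since $d_\infty\le L\|\cdot\|_\infty$ on $\mathcal H$, full subtrees give $\log N(\varepsilon,\mathcal H)\lesssim\varepsilon^{-d/\beta}$. This proves the stated bounds on $\mathcal R_n$, and $\mathcal R_n\lesssim n^{-1/2}$ for $\beta>d/2$.

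For every subtree of depth at most $j_n$, refine its partition by one fixed finite partition of $\mathcal H$ into sets of diameter at most $r_0$. Put the resulting cells in $\mathfrak A$ with weight $C'\#\mathcal T$. There are at most $2^{2^d\ell}$ subtrees of size $\ell$, so $\sum e^{-\Delta}\le1$ for large $C'$. This defines $\hat p_n$.

Put $g=\hat p_n-p_0$ and work on the event of Proposition 4.2 with $s=p_0$.

*Step 2: choosing the resolution locally.* Call a cube of side $h_j$ *good* if $\nu_{\mathbf 0}\ge t_j$ on at least half of it, and *bad* otherwise. Assumption 4.1 gives $|\{\nu_{\mathbf 0}<t\}|\le(t/\bar c)^\gamma$. If $[0,1]^d$ is bad, then $n\bar c\le2^{1/\gamma}$ and the theorem is trivial. Assume that it is good.

Let $\mathcal I_j$ be the set of good cubes of side $h_j$ with a bad child. Let $G_j$ be their union and $v_j=|G_j|$. All cubes of level $j_n+1$ are bad, so $G_0,\dots,G_{j_n}$ cover $[0,1]^d$. Below we consider only $j$ with $\mathcal I_j\neq\emptyset$. With $y_j=t_j/\bar c$,
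$$h_j^d\le v_j\le\min\big\{1,\,2^{d+1}|\{\nu_{\mathbf 0}<t_{j+1}\}|\big\}\lesssim\min\{1,y_j^\gamma\}.\tag{10}$$

*Step 3: the error on $G_j$.* The smallest subtree containing $\mathcal I_j$ has size at most
$$\sum_{i\le j}\min(2^{id},\#\mathcal I_j)\lesssim v_jh_j^{-d}\log(e/v_j).$$
Let $A\ni p_0$ and $B\ni\hat p_n$ be its cells. For $a,b$ in their convex hulls, $|a-p_0|+|b-\hat p_n|\lesssim h_j^\beta$ on $G_j$. Also $(a-b)^2\le4L(\sqrt a-\sqrt b)^2$. With $E_j=G_j\cap\{\nu_{\mathbf 0}\ge t_j\}$, inequality (3) and Proposition 4.2 give
$$\int_{E_j}g^2\lesssim h_j^{2\beta}v_j+\frac{\widetilde H^2(A,B)}{t_j}\lesssim(1+\xi)h_j^{2\beta}v_j\log\frac e{v_j}+\frac{\mathcal R_n^2}{t_j}.\tag{11}$$
Here we used $1/(nt_j)=h_j^{2\beta+d}\le h_j^{2\beta}v_j$. For the same reason, the last term can be dropped when $\beta>d/2$.

To pass from $E_j$ to $G_j$, we use that $\int_IP^2\lesssim\int_EP^2$ whenever $P$ is a polynomial of degree less than $\beta$ and $E$ occupies at least half of a cube $I$. To see this, normalize so that $I=[0,1]^d$ and $\|P\|_2=1$. There is a $\kappa>0$ with $|\{|P|\le\kappa\}|\le1/4$ for all such $P$. Otherwise compactness would give a nonzero polynomial vanishing on a set of positive measure. Hence $\int_EP^2\ge\kappa^2/4$.

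On each cube of $\mathcal I_j$, the function $g$ is within $Ch_j^\beta$ of such a polynomial. So (11) holds with $G_j$ in place of $E_j$. Since also $\int_{G_j}g^2\lesssim v_j$, its last term may be replaced by $\min\{v_j,\mathcal R_n^2/t_j\}$.

*Step 4: summation.* The $y_j$ form a geometric sequence, and $h_j^{2\beta}=(n\bar cy_j)^{-\rho}$. By (10),
$$\sum_jh_j^{2\beta}v_j\log\frac e{v_j}\lesssim(n\bar c)^{-\rho}\sum_jy_j^{-\rho}\min\{1,y_j^\gamma\}\log(e+1/y_j).$$
If $\gamma>\rho$, the last sum is bounded.

If $\gamma\le\rho$, insert $h_j^d=(n\bar cy_j)^{-(1-\rho)}$ in (10). This shows that
$$y_j\gtrsim y_*:=(n\bar c)^{-(1-\rho)/(\gamma+1-\rho)}.$$
The sum is then $\lesssim y_*^{\gamma-\rho}\log^2(n\bar c)$, and $(n\bar c)^{-\rho}y_*^{\gamma-\rho}=(n\bar c)^{-\gamma/(\gamma+1-\rho)}$.

For $\beta\le d/2$, the remaining terms contribute at most a constant times
$$\sum_j\min\{y_j^\gamma,\ \mathcal R_n^2/(\bar cy_j)\}\lesssim(\mathcal R_n^2/\bar c)^{\gamma/(1+\gamma)}.$$
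Use $H^2(p_0,\hat p_n)\le L\int g^2$ and integrate over $\xi$. ∎

### B.3 Proofs of Section 4.3

We use $\|p-q\|_1\le2H(p,q)$ and two standard facts (Tsybakov, 2009, Chapter 2). First, $nH^2(P,Q)\le1/4$ implies $\mathrm{TV}(P^n,Q^n)\le1/2$. Second, by Assouad's lemma, if laws are indexed by sign vectors and neighbours are within total variation $1/2$, then under some sign vector any given estimator gets at least a quarter of the signs wrong in expectation.

**Proof of Theorem 4.6.**

*Step 1: perturbations seen only in complete records.* Let $\varphi\ne0$ be smooth and supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. For a cube $I=x_0+[0,h]^d$, put
$$\varphi_I(x)=\lambda h^\beta\prod_l\varphi\big((x_l-x_{0,l})/h\big),$$
where $\lambda\le1/4$ is a sufficiently small constant. For any set of disjoint grid cubes in $[0,1]^d$, the densities $1+\sum_I\sigma_I\varphi_I$, $\sigma_I=\pm1$, belong to $\mathcal H$. All their proper marginals are uniform. Changing the sign on $I$ therefore gives
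$$\widetilde H^2\lesssim\lambda^2h^{2\beta+d}\sup_I\nu_{\mathbf 0}.$$

Let $\nu_{\mathbf 0}\equiv c$, with only $X_1$ observed otherwise. Use the full grid with $1/h=\lceil(nc)^{1/(2\beta+d)}\rceil$. Assouad's lemma, applied to the $L^1$ loss, shows that the maximal value of $\mathbb EH$ is
$$\gtrsim h^\beta\gtrsim\min\{1,(nc)^{-\beta/(2\beta+d)}\}.$$
This proves the first bound in (iii).

This family has diameter at most $4\lambda h^\beta\le h^\beta$ and log-cardinality at most $h^{-d}$. It thus belongs to $\mathscr C_{d/\beta,d}$. Taking $d=4$ and $\beta=4/\alpha$ gives the lower bound $\min\{1,(nc_0)^{-1/(2+\alpha)}\}$ in (i).

For the second bound in (iii), let
$$h=(n\bar c)^{-1/(2\beta+d+d/\gamma)},\qquad t=2^{1/\gamma}\bar c\,h^{d/\gamma}\le1/d,\qquad I=[0,h]^d.$$
For each $l$, observe only $X_l$ with probability $\frac{1-t}d\mathbf 1\{x_l\le h\}$. Otherwise observe everything. Then $\nu_{\mathbf 0}=t$ on $I$ and $\nu_{\mathbf 0}\ge1/d$ elsewhere, so $\int\nu_{\mathbf 0}^{-\gamma}\le h^dt^{-\gamma}+d^\gamma\le\bar c^{\,-\gamma}$. The two densities $1\pm\varphi_I$ have $n\widetilde H^2\le1/4$ for small $\lambda$, while
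$$H^2(1+\varphi_I,1-\varphi_I)\gtrsim h^{2\beta+d}=(n\bar c)^{-\gamma/(\gamma+1-\rho)}.$$
This proves (iii).

*Step 2: a cycle of patterns.* If $c_0>1/288$, the second summand of $\psi_\alpha$ is dominated by the first. Assume from now on that $c:=2c_0\le1/144$. Choose a multiple $\ell$ of $6$ in $[c^{-1/2},c^{-1/2}+6]$.

Assign each $i\in\mathbb Z_\ell$ to the axis $i\bmod3$ of $[0,1]^3$. Split each axis into $\ell/3$ equal intervals, one for each index assigned to it. Let $S_i\subset[0,1]^3$ be the slab on which that coordinate lies in interval $i$. Define *tubes* and *boxes* by
$$U_v=S_v\cap S_{v+1},\qquad B_j=U_{j-1}\cap U_j .$$
Distinct slabs on the same axis are disjoint, so two distinct tubes meet only if their indices are adjacent. Hence each point lies in at most two tubes, and the boxes are disjoint. The tube $U_v$ contains $B_v$ and $B_{v+1}$ and meets no other box.

A probability vector $f=(f_j)$ defines a density that is uniform on each box, with mass $f_j$ on $B_j$. A vector $y=(y_v)\geq0$ with $y_{j-1}+y_j\le1$ defines a mechanism: on $U_v$, with probability $y_v$, hide the one coordinate that does not enter the definition of $U_v$. With the remaining probability the record is complete.

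This mechanism is MAR on the whole cube, because membership in $U_v$ can be read from the two coordinates left visible. Its propensity score is everywhere at least $\min_j(1-y_{j-1}-y_j)$. Under $(f,y)$, a record is

- complete and uniform on $B_j$, with probability $f_j(1-y_{j-1}-y_j)$;
- incomplete and uniform on the cross-section of $U_v$, with probability $y_v(f_v+f_{v+1})$.

*Step 3: one MAR law as the average of two others.* Put $\omega=2\pi/\ell$ and $\varsigma=\sin(\omega/2)\asymp\sqrt c$. For $0<\tau\le\lambda\sqrt c$, let
$$b=\frac{(1-c)\tau\varsigma}c\asymp\frac\tau{\sqrt c},\qquad g=\frac{\tau+b\varsigma}{\cos(\omega/2)}\asymp\tau .$$
For small $\lambda$ we have $b,g\le1/4$. Write $\chi_j=(-1)^j\sin(\omega j)$ and $\kappa_v=(-1)^v\cos(\omega(v+\frac12))$, and define
$$f_j^0=\frac1\ell,\qquad y_v^0=\frac{1-c}2(1+\tau\kappa_v),$$
$$f_j^\pm=\frac{1+b\chi_j\pm g\cos(\omega j)}\ell,\qquad y_v^\pm=\frac{1-c}2\big(1\pm(-1)^v\big).$$
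The $f^\pm$ are probability vectors, since $\chi_j$ and $\cos(\omega j)$ both sum to zero. The addition formulas give
$$\kappa_{j-1}+\kappa_j=-2\varsigma\chi_j,\qquad\chi_v+\chi_{v+1}=-2\varsigma\kappa_v,$$
$$(-1)^v\big(\cos(\omega v)+\cos(\omega(v+1))\big)=2\cos(\omega/2)\kappa_v .$$
The propensity score on $B_j$ is thus $c(1+b\chi_j)$ under $y^0$, and it is $c$ under $y^\pm$. All three mechanisms satisfy Assumption 2.2.

Let $P^0,P^+,P^-$ be the three observed-data laws. We claim that
$$\tfrac12(P^++P^-)=P^0.\tag{12}$$
Both sides give probability $c(1+b\chi_j)/\ell$ to a complete record in $B_j$. For an incomplete record from $U_v$, only the sign $(-1)^v$ contributes to the left side, which equals
$$\frac{1-c}{2\ell}\big(2-2b\varsigma\kappa_v+2g\cos(\omega/2)\kappa_v\big)=\frac{1-c}\ell(1+\tau\kappa_v).$$
This is $y_v^0\cdot2/\ell$, which proves (12).

*Step 4: hiding the sign.* Add a uniform fourth coordinate that is always observed. Under the null hypothesis it is independent of a record generated by $(f^0,y^0)$. Call the complete-data density $q$.

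Let $\sigma_1,\dots,\sigma_N$, with $N=2^{n+2}$, be distinct Rademacher functions on $[0,1]$. Under alternative $k$, use $(f^+,y^+)$ or $(f^-,y^-)$ according to the sign $\sigma_k(x_4)$. This is again a MAR mechanism satisfying Assumption 2.2. Call the density $p_k$.

By (12), the likelihood ratio of one record against the null is $L_k=1+\sigma_k(x_4)\zeta$. Here $\zeta$ is a function of the rest of the record and $|\zeta|\le1$. Under the null, $\mathbb EL_kL_{k'}=1$ for $k\neq k'$, and $\mathbb EL_k^2\le2$. The uniform mixture of the $n$-sample alternatives therefore has $\chi^2$-divergence at most $2^n/N=1/4$ from the null. Its total variation distance from the null is at most $1/4$.

On the other hand, averaging over $x_4$ gives
$$\|p_k-q\|_1\ge\frac b\ell\sum_j|\chi_j|\ge\frac b\ell\sum_j\sin^2(\omega j)=\frac b2,$$
so $H(p_k,q)\ge b/4$. Considering the test that rejects when $H(\hat p,q)\ge b/8$ shows that $\mathcal P=\{q,p_1,\dots,p_N\}$ satisfies
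$$\mathfrak M(\mathcal P,n,c_0)\ge\frac38\cdot\frac b8\gtrsim\frac\tau{\sqrt{c_0}}.$$

The set $\{p_1,\dots,p_N\}$ has diameter at most $4g\asymp\tau$. Taking $\tau=\lambda\min\{\eta,\sqrt c\}$ proves (ii), with the sieve $\{q,p_1\}$.

For (i), take $\tau=\lambda\min\{n^{-1/\alpha},\sqrt c\}$. If $4g\le\varepsilon\le1$, then $\log N(\varepsilon,\mathcal P)\le\log2\le\varepsilon^{-\alpha}$. If $\varepsilon<4g$, then $\log N(\varepsilon,\mathcal P)\le3n\le\varepsilon^{-\alpha}$ for small $\lambda=\lambda(\alpha)$. So $\mathcal P\in\mathscr C_{\alpha,4}$, which gives the lower bound $\min\{1,n^{-1/\alpha}c_0^{-1/2}\}$. Together with Step 1 and Corollary 4.4, this proves (i). ∎

The densities in Step 4 can be made strictly positive by mixing each with the uniform density, with weight $1/(20n)$. This does not increase $d_\infty$-distances, and it moves each $n$-sample law by at most $1/20$ in total variation.

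**Proof of Proposition 4.7.** Let $p_0\equiv1$ on $[0,1]^2$. Always observe $X_1$, and observe $X_2$ independently with probability $c_0$. Split $[0,1]$ into $k=\lceil n^{\alpha/(2+\alpha)}\rceil\le n$ equal intervals. Let $e_j$ equal $1$ on the left half of interval $j$, $-1$ on its right half, and $0$ elsewhere. Let $e_0$ be the same function for the whole of $[0,1]$. For small $\lambda\le1/8$, put
$$\tau=\lambda\sqrt{k/n},\qquad b=\frac\lambda{512}\min\big\{1,\sqrt{k/(nc_0)}\big\}.$$
Let $\mathcal P$ consist of $p_0$ and the densities
$$p_\sigma(x)=\Big(1+\tau\sum_{j=1}^k\sigma_je_j(x_1)\Big)\big(1+b\,e_0(x_2)\big),\qquad\sigma\in\{\pm1\}^k .$$
The $p_\sigma$ form a set of diameter at most $4\tau$, and $\log\#\mathcal P\le2k\le(4\tau)^{-\alpha}$ for small $\lambda$. Hence $\mathcal P\in\mathscr C_{\alpha,2}$. Every $p_\sigma$ has $H(p_0,p_\sigma)\ge b/2$, so it suffices to show that $p_0$ is not a maximizer.

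Let $D_j=\sum_ie_j(X_{i1})$ and $S=\sum_{j=1}^k|D_j|$. Let $Z=\sum_{i:M_i=\mathbf 0}e_0(X_{i2})$, and let $n_0$ be the number of complete records. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$\max_\sigma\sum_i\log\tilde p_\sigma(O_i)\ge(\tau S-n\tau^2)-(b|Z|+n_0b^2).$$

We have $\mathbb ED_j^2=n/k$ and $\mathbb ED_j^4\le4(n/k)^2$. Hölder's inequality then gives $\mathbb E|D_j|\ge\frac12\sqrt{n/k}$. Thus $\mathbb ES\ge\frac12\sqrt{nk}$, while $\mathbb ES^2\le nk$. By the Paley–Zygmund inequality, $S\ge\frac14\sqrt{nk}$ with probability at least $1/16$. On this event the first bracket is at least $\lambda k/8$.

The second bracket has mean at most $b\sqrt{nc_0}+nc_0b^2\le\lambda k/256$. It therefore reaches $\lambda k/8$ with probability at most $1/32$. With probability at least $1/32$, some $p_\sigma$ has strictly larger likelihood than $p_0$. ∎

### B.4 Proofs of Section 5

**Proof of Corollary 5.1.** Put $\omega=\|W-1\|_\infty$. We may assume $\omega\le1$. Define a MAR mechanism by $\nu_m=w_m/(1+\omega)$ for $m\ne\mathbf 0$, and
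$$\nu_{\mathbf 0}=1-\sum_{m\neq\mathbf 0}\nu_m=\frac{w_{\mathbf 0}+1+\omega-W}{1+\omega}.$$
Then $\nu_{\mathbf 0}\ge c_0/2$ and $|\nu_{\mathbf 0}-w_{\mathbf 0}|\le2\omega$. On pattern $m$, the law $\mathbb Q$ has density $p_0^{(m)}w_m$. Hence
$$H^2(\mathbb Q,\mathbb P_{p_0,\nu})\le\big(1-(1+\omega)^{-1/2}\big)^2+\int p_0\frac{(\nu_{\mathbf 0}-w_{\mathbf 0})^2}{w_{\mathbf 0}}\le\frac{5\omega^2}{c_0}.$$
Apply Theorem 4.3 with this $\nu$ and $c=c_0/2$, and use $\delta(nc_0/2)\le\sqrt2\,\delta(nc_0)$. ∎
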